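\documentclass[11pt,a4paper]{article}

\usepackage[comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\sC}{\mathscr C}
\newcommand{\sD}{\mathscr D}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\AMI}{{\rm AMI}}
\newcommand{\EMI}{{\rm EMI}}

\title{Minimum adjusted mutual information\\ for two clusterings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent The adjusted mutual information (AMI) is one of the two standard chance-corrected measures of agreement between clusterings. It can be negative, but how negative does not seem to have been known. Here it is shown that the AMI always exceeds $-1$ when it is normalized by the arithmetic mean, the geometric mean or the maximum of the entropies, and that this bound is sharp. When it is normalized by the smaller entropy, its lowest value for $n$ objects is exactly $1-n/2$. For the arithmetic version, the exact minimum and all the clusterings that attain it are found for every sufficiently large $n$. An explicit and asymptotically sharp lower bound is also given for clusterings of given sizes. The proofs rest on a new inequality: the mutual information expected by chance is at most the product of the two entropies divided by $\log n$.
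\end{abstract}

\section{Introduction}

Two chance-corrected indices dominate the comparison of clusterings: the adjusted Rand index (ARI) of \cite{HA85}, which counts pairs of objects, and the adjusted mutual information (AMI) of \cite{VEB09,VEB10}, which is based on Shannon's entropy. They are often reported together, and \cite{RVBV16} showed that they belong to a common one-parameter family.

Both indices equal 1 for identical clusterings and have mean 0 for random ones. Their construction says nothing about the other end of the scale, and \citet[][p. 631]{M16} pointed out the difficulty of finding lower bounds for adjusted indices. Such a bound is needed to judge how extreme a negative value is, or to turn the index into a dissimilarity with values in $[0,1]$.

For the ARI this question was taken up by \cite{CR23}, who gave $-1/2$ as the overall minimum. For clusterings with $r$ and $s$ clusters they proposed, as the most discordant configuration, a table whose only nonzero entries form one row and one column of ones.\footnote{That table does not minimize the ARI for all $r$ and $s$. For $r=2$ and $s=3$ it gives $-1/3$, whereas the $2\times3$ table of ones gives $-4/11$. No result about the ARI is used below.} Their table is the model for the main extremal configurations found here.

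For the AMI we know of no earlier result of this kind, not even a proof that the index is bounded below. It is often described as a score between 0 and 1 \citep[e.g.,][]{LB21}, although \cite{VEB10} meant this range only in a stochastic sense. The obstacle is the chance term. For the ARI it is a product of two factors, one for each clustering, while for the AMI it is a double sum of hypergeometric expectations. The closest earlier result is the bound $\log\{1+(r-1)(s-1)/(n-1)\}$ for this term, with $n$ the number of objects, due to \cite{VEB10}. That bound can exceed both entropies, so it does not control the denominator of the AMI.

The main contribution of this paper is to find the sharp lower limit of the AMI under each of its four standard normalizations, and to identify the most discordant clusterings. The starting point is that the product form of the chance term survives for mutual information as an inequality. Section \ref{sec:not} sets the notation and states the results, Section \ref{sec:ex} contains two numerical examples, and Section \ref{sec:pr} gives the proofs, beginning with that inequality.

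\section{Notation and main results}\label{sec:not}

Let $\sC=\{C_1,\dots,C_r\}$ and $\sD=\{D_1,\dots,D_s\}$ be two clusterings of the same $n\geq3$ objects, that is, two partitions into non-empty classes. The numbers $r$ and $s$ are their sizes. Their contingency table has entries $n_{ij}=|C_i\cap D_j|$ and marginals $a_i=|C_i|$ and $b_j=|D_j|$. Logarithms are natural, and $\phi(x)=x\log x$, with $\phi(0)=0$. The entropy of $\sC$ is $H(\sC)=\log n-n^{-1}\sum_i\phi(a_i)$, and the mutual information is
$$I=\log n+\frac1n\Big\{\sum_{i,j}\phi(n_{ij})-\sum_i\phi(a_i)-\sum_j\phi(b_j)\Big\}.$$

The expected mutual information, $\EMI$, is the mean of $I$ when the objects in one of the clusterings are permuted uniformly at random. It is obtained on replacing $\phi(n_{ij})$ by $K(a_i,b_j)$, where
$$K(a,b)=\sum_k\phi(k)\binom ak\binom{n-a}{b-k}\Big/\binom nb.$$
The adjusted mutual information is then
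$$\AMI_M=\frac{I-\EMI}{M\{H(\sC),H(\sD)\}-\EMI}.$$
\cite{VEB10} considered the four means $M(u,v)=\max\{u,v\}$, $(u+v)/2$, $\sqrt{uv}$ and $\min\{u,v\}$, labelled max, sum, sqrt and min. The version $\AMI_{\rm sum}$ is the direct counterpart of the ARI \citep{RVBV16} and is the default in scikit-learn.

A clustering is trivial if its size is $1$ or $n$. If either clustering is trivial then $I=\EMI$, and the AMI is zero or undefined. Hence all statements about the AMI refer to non-trivial clusterings, for which the denominator is positive by Lemma \ref{lem:prod} below.

The first result gives the lower limit of the four indices.

\begin{theorem}\label{thm:range}
{\rm(a)} For the max, sum and sqrt normalizations, every pair of clusterings satisfies $\AMI_M>-1$. The constant cannot be improved, since the minimum over clusterings of $n$ objects is $-1+\{2\log2+o(1)\}/\log n$ as $n\to\infty$.

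{\rm(b)} For every $n\geq3$, the minimum of $\AMI_{\min}$ over clusterings of $n$ objects is $1-n/2$.
\end{theorem}

Thus $(1-\AMI_M)/2$ is a dissimilarity with values in $[0,1)$ in the first three cases, while no fixed rescaling works in the fourth. For the sum normalization, part (a) says that the variation of information of \cite{M07} is always less than twice its expected value.

The second result identifies the most discordant clusterings. Call a table a \emph{hook with corner $x$} if, after reordering rows and columns, its first row and first column have the form $(x,1,\dots,1)$ and all other entries are zero. Call it \emph{balanced} if $|r-s|\leq1$. The tables of \cite{CR23} are the hooks with corner 1.

\begin{theorem}\label{thm:exact}
There is $n_0$ such that, for $n\geq n_0$, every table that minimizes $\AMI_{\rm sum}$ over clusterings of $n$ objects is a balanced hook. Hence, with $a_x=\lfloor(n+x)/2\rfloor$ and $b_x=\lceil(n+x)/2\rceil$,
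\begin{equation}\label{eq:exact}
\min\AMI_{\rm sum}=\min_{1\leq x\leq n-2}\frac{\phi(x)-K(a_x,b_x)}{\{\phi(a_x)+\phi(b_x)\}/2-K(a_x,b_x)}.
\end{equation}
As $n\to\infty$, every optimal corner satisfies $x\sim\sqrt{n/(8e)}$, and
\begin{equation}\label{eq:expansion}
\min\AMI_{\rm sum}=-1+\frac{2\log2}{\log n}-\frac{\sqrt{2/e}+o(1)}{\sqrt n\,\log n}.
\end{equation}
\end{theorem}

Some restriction on $n$ is necessary. For $n=4$ the right-hand side of (\ref{eq:exact}) is about $-0.42$, while the $2\times2$ table of ones gives $-1/2$. The proof does not supply a numerical value of $n_0$, and we do not know whether there are other exceptions.

Next, let the sizes be given and the number of objects be arbitrary, as in \cite{CR23}. For $u,v>0$ put
$$M^*(u,v)=\min_{0<t<1}M\Big(\frac ut,\frac v{1-t}\Big).$$
For the max, sum and sqrt normalizations this equals $u+v$, $(\sqrt u+\sqrt v)^2/2$ and $2\sqrt{uv}$, attained at $t=u/(u+v)$, $\sqrt u/(\sqrt u+\sqrt v)$ and $1/2$, respectively.

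\begin{theorem}\label{thm:sizes}
Consider the max, sum or sqrt normalization. Any two clusterings of $n$ objects, one of which has size $r$, satisfy
\begin{equation}\label{eq:sizes}
\AMI_M\geq\left[1-\frac{M^*(\log r,\log n)}{\log(2r)}\right]^{-1}.
\end{equation}
Moreover, let $s\geq r$ and $\alpha=\log r/\log s$. As $r\to\infty$, uniformly in $s$, the infima over all clusterings of sizes $r$ and $s$, with any number of objects, satisfy
\begin{gather*}
\inf\AMI_{\max}\sim-\alpha,\qquad \inf\AMI_{\rm sum}\sim-\frac{2\alpha}{1+2\sqrt\alpha-\alpha},\\
\inf\AMI_{\rm sqrt}\sim-\frac{\sqrt\alpha}{2-\sqrt\alpha}.
\end{gather*}
\end{theorem}

The last result treats many objects in few clusters. For $\mu>0$, let $d(k,\mu)=\phi(k)-k\log\mu-k+\mu$, let $\Pi_\mu$ be a Poisson variable with mean $\mu$, and define
$$\psi(\mu)=\E\,d(\Pi_\mu,\mu)-\min_{k=0,1,\dots}d(k,\mu),\qquad c_0=2\max_{\mu>0}\frac{\psi(\mu)}{\sqrt\mu}.$$
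Numerically, $c_0\simeq1.20$.

\begin{theorem}\label{thm:fixed}
Fix $r,s\geq2$. As $n\to\infty$, the minimum over clusterings of $n$ objects with sizes $r$ and $s$ satisfies
$$\min\AMI_{\rm sum}\sim-\,c_0\,\frac{\sqrt{(r-1)(s-1)}}{\sqrt n\,\log n}.$$
\end{theorem}

\section{Examples}\label{sec:ex}

\subsection{A synthetic data example}

\cite{CR23} discuss a $5\times5$ table from \cite{St04} with $n=13$, all entries equal to 0 or 1, and both marginals equal to $(3,2,3,2,3)$. The two entropies coincide, so the four normalizations agree. Here $\sum_i\phi(a_i)\simeq12.660$ and
$$\sum_{i,j}K(a_i,b_j)=9K(3,3)+12K(3,2)+4K(2,2)\simeq2.123,$$
which gives $\AMI\simeq-0.20$. Much lower values are possible. The hook with corner 1 and the same sizes has $\AMI\simeq-0.58$, and the balanced hook with corner 1 and the same number of objects has $\AMI\simeq-0.60$. In particular, the limit $-1/2$ quoted for the ARI does not carry over to the AMI.

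\subsection{A real data example}

The yeast example, as described in \cite{CR23}, has $n=1484$ proteins and a reference classification of size $r=2$. By (\ref{eq:sizes}), every clustering of these data, whatever its size, has $\AMI_{\max}>-0.21$, $\AMI_{\rm sum}>-0.29$ and $\AMI_{\rm sqrt}>-0.45$ against the reference. For clusterings of size 2 or 3, as fitted in that example, the leading term in Theorem \ref{thm:fixed} is about $-0.004$ or $-0.006$. These last two figures are asymptotic approximations and not bounds, but they suggest why markedly negative values are not seen in comparisons of this kind.

\section{Proofs}\label{sec:pr}

Throughout, $L=\log n$. Choose an object uniformly at random. Let $A$, $B$ and $T$ be the cardinalities of its cluster in $\sC$, of its cluster in $\sD$, and of the intersection of the two. Let $B'$ be an independent copy of $B$. Then $H(\sC)=L-\E\log A$, $H(\sD)=L-\E\log B$ and $I=\E\log\{nT/(AB)\}$.

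For $1\leq a,b\leq n$, let $W$ be the size of the intersection of a fixed $(a-1)$-subset and a uniformly random $(b-1)$-subset of a set with $n-1$ elements, and put $g(a,b)=\E\log(1+W)$. A given object lies in a random $b$-subset of the $n$ objects with probability $b/n$. Conditioning on this event gives
$$K(a,b)=\frac{ab}n\,g(a,b),\qquad K(a,b)-K(a-1,b)=\frac bn\,\E\{\phi(1+W)-\phi(W)\}.$$
Since $\log k\leq\phi(k)-\phi(k-1)\leq1+\log k$ for $k\geq1$, it follows that
\begin{equation}\label{eq:incr}
\frac bn\,g(a,b)\leq K(a,b)-K(a-1,b)\leq\frac bn\{1+g(a,b)\}.
\end{equation}
Jensen's inequality, applied to $\phi$ and to the logarithm, gives
\begin{equation}\label{eq:jensen}
\log\frac{ab}n\leq g(a,b)\leq\log\Big\{1+\frac{(a-1)(b-1)}{n-1}\Big\}\leq\log\Big(1+\frac{ab}n\Big).
\end{equation}
The middle inequality is the one behind the bound of \cite{VEB10}. Note that (\ref{eq:jensen}) implies $0\leq K(a,b)-\phi(ab/n)\leq1$.

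The proofs use three lemmas. The first is of independent interest.

\begin{lemma}\label{lem:prod}
For $1\leq a,b\leq n$, the quantity $\delta(a,b)=(\log a)(\log b)/L-g(a,b)$ is nonnegative. With $\bar\delta=\E\,\delta(A,B')$,
$$\EMI=\frac{H(\sC)H(\sD)}{\log n}-\bar\delta\leq\frac{H(\sC)H(\sD)}{\log n},$$
and the inequality is strict if both clusterings are non-trivial.
\end{lemma}

\begin{proof}
Let $p=(b-1)/(n-1)$. The function $z\mapsto\log(1-p+pe^z)$ is convex, vanishes at $z=0$ and equals $\log b$ at $z=L$. Its value at $z=\log a$ is therefore at most $(\log a)(\log b)/L$, and by (\ref{eq:jensen}) that value is at least $g(a,b)$. If $1<a,b<n$, strict convexity gives $\delta(a,b)>0$, so $\bar\delta>0$ for non-trivial clusterings. Finally,
$$\EMI=L-\E\log A-\E\log B+\E\,g(A,B')=\frac{(L-\E\log A)(L-\E\log B)}L-\bar\delta.\qedhere$$
\end{proof}

Let $X=H(\sC)-I$ and $Y=H(\sD)-I$ be the two conditional entropies, and let $Z=\E\log T$. These are nonnegative, and $X+Y+I+Z=L$. Put $\Delta=\EMI-I$. By Lemma \ref{lem:prod},
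\begin{equation}\label{eq:Delta}
\Delta=\frac{XY-IZ}L-\bar\delta\leq\frac{XY}L-\bar\delta.
\end{equation}
The AMI is negative exactly when $\Delta>0$. In that case $\AMI_{\rm sqrt}\leq\AMI_{\rm sum}\leq\AMI_{\max}$, and for these three means
\begin{equation}\label{eq:z}
\AMI_M=\frac1{1-z_M},\quad\text{where}\quad z_M=\frac{M(X+I,Y+I)-I}\Delta\geq\frac{M(X,Y)}\Delta\geq\frac{\sqrt{XY}}\Delta>2.
\end{equation}
The first inequality is an identity for max and sum, and for sqrt it follows from $(X+I)(Y+I)\geq(\sqrt{XY}+I)^2$. The last one holds because $\Delta<XY/L$ and $2\sqrt{XY}\leq X+Y\leq L$.

The second lemma concerns the expected entropy of the restriction of $\sC$ to a uniformly random set of $b$ objects, namely $h(b)=\log b-\E\,g(A,b)$. Note that
\begin{equation}\label{eq:h}
\E\,h(B)=H(\sC)-\EMI=X-\Delta.
\end{equation}
Its last assertion is an analogue, for sampling without replacement, of a bias bound in \cite{P03}.

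\begin{lemma}\label{lem:h}
If $1\leq b\leq m\leq n$ and $m\geq2$, then $h(m)\log b/\log m\leq h(b)\leq h(m)$. Moreover, $h(r)\geq H(\sC)-\log2$.
\end{lemma}

\begin{proof}
For $m=n$ we have $h(n)=H(\sC)$, and the two inequalities follow from $\log(Ab/n)\leq g(A,b)\leq(\log A)(\log b)/L$. For general $m$, apply this case to the restriction of $\sC$ to a random set of $m$ objects and take expectations. Lastly, (\ref{eq:jensen}) gives $h(r)\geq H(\sC)-\E\log\{1+n/(rA)\}$, and this expectation is at most $\log2$ because $\E(n/A)=r$.
\end{proof}

The third lemma describes nearly extremal pairs. It will be followed by local changes to the table, as in the stability method of extremal graph theory \citep{S68}.

\begin{lemma}\label{lem:stab}
Consider a sequence of pairs of clusterings, with $n\to\infty$, for which $L(1+\AMI_{\rm sqrt})\leq2\log2+o(1)$. Then $L(1+\AMI_{\rm sqrt})\to2\log2$, $Z\to0$ and $H(\sC)\sim H(\sD)\sim L/2$. Moreover, if $C_1$ and $D_1$ are the largest clusters, then $a_1\sim b_1\sim n/2$ and $|C_1\cup D_1|\sim n$.
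\end{lemma}

\begin{proof}
Put $\theta=2\Delta/\sqrt{XY}\in(0,1)$. By (\ref{eq:z}), $1+\AMI_{\rm sqrt}\geq2(1-\theta)/(2-\theta)$, so $\theta\to1$. By (\ref{eq:Delta}) and $2\sqrt{XY}\leq L$, we have $L(1-\theta)\geq L-2\sqrt{XY}+4\bar\delta$. Hence
\begin{equation}\label{eq:budget}
I+Z+(\sqrt X-\sqrt Y)^2+4\bar\delta\leq\tfrac12L(1+\AMI_{\rm sqrt})+o(1)\leq\log2+o(1).
\end{equation}
It follows that $X$, $Y$ and both entropies are asymptotic to $L/2$. Also $I+Z\leq1$ and $\bar\delta\leq1/4$ for large $n$.

\emph{Step 1: few objects lie in clusters of intermediate cardinality.} Let $J=\log\{nT/(AB)\}$. Then $\E J=I$ and $\E e^{-J}\leq\sum_{i,j}a_ib_j/n^2=1$, so $\E|J|\leq I+2$. Therefore $R=|\log(AB/n)|$ satisfies $\E R\leq I+2+Z\leq3$.

By (\ref{eq:jensen}), $\delta(a,b)\geq f(\log a,\log b)-\log2$, where
$$f(x,y)=xy/L-\max\{x+y-L,0\}.$$
On $[0,L]^2$ this function is nonnegative and 1-Lipschitz in $x$. Write $\eta=\log B$ and $\eta'=\log B'$. As $|\log A-(L-\eta)|=R$, we obtain
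$$\E f(L-\eta,\eta')\leq\bar\delta+\log2+\E R\leq4.$$
Now $f(L-\eta,\eta')=\min\{\eta,\eta'\}(L-\max\{\eta,\eta'\})/L$. Let $\nu=\min\{\eta,L-\eta\}$, and define $\nu'$ likewise. If $\eta$ and $\eta'$ lie on the same side of $L/2$ and $\nu,\nu'\geq t$, then $f(L-\eta,\eta')\geq t/2$. By independence this event has probability at least $\Prob(\nu\geq t)^2/2$. Hence
\begin{equation}\label{eq:tight}
\Prob(\nu\geq t)\leq4/\sqrt t\qquad\text{for all }t>0.
\end{equation}

\emph{Step 2: the objects split into two halves.} Let $\mathcal A=\{A>\sqrt n\}$ and $\mathcal B=\{B>\sqrt n\}$. We have $|\eta-L1_{\mathcal B}|=\nu$, and $\E\nu=O(\sqrt L)$ by (\ref{eq:tight}). Since $\E\eta=L-H(\sD)\sim L/2$, this gives $\Prob(\mathcal B)\to1/2$. Next,
\begin{equation}\label{eq:logA}
|\log A-L1_{\mathcal B^c}|\leq\nu+R,
\end{equation}
and the right-hand side is bounded in probability. So the symmetric difference of $\mathcal A$ and $\mathcal B^c$ has probability tending to zero. The event $\mathcal A$ is determined by the cluster in $\sC$, and $\mathcal B$ by the cluster in $\sD$. Thus $I$ is at least the mutual information of their indicators, which tends to $\log2$. Comparison with (\ref{eq:budget}) yields
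$$I\to\log2,\qquad Z\to0,\qquad\bar\delta\to0,\qquad L(1+\AMI_{\rm sqrt})\to2\log2.$$
As $\Prob(\mathcal A)$ and $\Prob(\mathcal B)$ tend to $1/2$, we also have $a_1,b_1\leq\{1/2+o(1)\}n$.

\emph{Step 3: each half is almost a single cluster.} By (\ref{eq:logA}) there is a constant $t_0$ such that, for large $n$, the event $\log A\geq L-t_0$ has probability at least $1/4$. Fix $b\geq2$. On that event, (\ref{eq:jensen}) and $A\leq2n/3$ give
$$\delta(A,b)\geq\Big(1-\frac{t_0}L\Big)\log b-\log\frac{2b+1}3,$$
and the right-hand side has a positive limit. Since $\delta\geq0$ and $\bar\delta\to0$, we must have $\Prob(B=b)\to0$. Together with (\ref{eq:tight}), this shows that $\Prob(1<B\leq\sqrt n)\to0$. By symmetry the same holds for $A$.

Hence the disjoint events $\{B=1\}$ and $\{A=1<B\}$ each have probability tending to $1/2$. On the first, $J\geq\log(n/a_1)$, and on the second, $J\geq\log(n/b_1)$. The remaining event has probability $p\to0$, and it contributes at least $p\log p$ to $\E J$, by Jensen's inequality and $\E e^{-J}\leq1$. Therefore
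$$\log2+o(1)\geq\{1/2-o(1)\}\{\log(n/a_1)+\log(n/b_1)\}.$$
Each logarithm on the right is at least $\log2-o(1)$, so $a_1\sim b_1\sim n/2$. Finally, $|C_1\cap D_1|\leq n\Prob(\mathcal A\cap\mathcal B)=o(n)$.
\end{proof}

The theorems can now be proved in order.

\begin{proof}[Proof of Theorem \ref{thm:range}]
(a) The bound $\AMI_M>-1$ is immediate from (\ref{eq:z}). Consider the hook with $a_1=b_1=\lfloor n/2\rfloor+1$, whose corner $x$ is 1 or 2. Its two entropies are equal, so all the normalizations give the value $\{\phi(x)-K(a_1,a_1)\}/\{\phi(a_1)-K(a_1,a_1)\}$. Here
$$\phi(a_1)=\frac n2(L-\log2)+O(L),\qquad K(a_1,a_1)=\frac n4(L-2\log2)+O(L),$$
so this value is $-1+2\log2/L+O(1/n)$. That bounds the three minima from above. It also shows that Lemma \ref{lem:stab} applies to the minimizers of $\AMI_{\rm sqrt}$, which gives the matching lower bound for the smallest of the three minima.

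(b) Assume $H(\sC)\leq H(\sD)$. By (\ref{eq:h}), $\AMI_{\min}=1-X/\E\,h(B)$, so the claim is that $\E\,h(B)\geq2X/n$. Let $C_1$ be the largest cluster of $\sC$.

If $2\leq a_1\leq n-2$, then $n\geq4$, and $H(\sC)$ is at least the entropy of a split into $2$ and $n-2$ objects. Thus
$$nH(\sC)\geq2\log\frac n2+(n-2)\log\Big(1+\frac2{n-2}\Big)\geq2L.$$
Since $X\leq\E\log B$, Lemma \ref{lem:h} gives $\E\,h(B)\geq H(\sC)(\E\log B)/L\geq2X/n$.

If $a_1=n-1$, let $b$ be the cardinality of the cluster of $\sD$ that contains the remaining object, and let $H_b$ be the entropy of the distribution $(1/b,1-1/b)$. Then $X=(b/n)H_b=h(b)$, so $\E\,h(B)\geq(b/n)X$. Either $b\geq2$ or $X=0$, so the claim follows. Equality holds when $b=2$ and all other clusters of $\sD$ are singletons, and this pair does satisfy $H(\sC)\leq H(\sD)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Write the minimum as $1-1/\tau$, with $\tau=1-2\kappa$. By (\ref{eq:z}), $\kappa$ is the largest value of $\Delta/(X+Y)$ over pairs with $\Delta>0$. By Theorem \ref{thm:range},
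\begin{equation}\label{eq:kappa}
\kappa=\frac14-\frac{\log2+o(1)}{4L},\qquad\tau=\frac12+\frac{\log2+o(1)}{2L}.
\end{equation}
Consider $\Phi=n\{\Delta-\kappa(X+Y)\}$, that is,
$$\Phi=\sum_{i,j}K(a_i,b_j)-\kappa\sum_i\phi(a_i)-\kappa\sum_j\phi(b_j)-\tau\sum_{i,j}\phi(n_{ij}).$$
We have $\Phi\leq0$ for all pairs of clusterings of $n$ objects, including trivial ones, and $\Phi=0$ at a minimizer. So no modification of a minimizer can increase $\Phi$.

Take any sequence of minimizers, with largest clusters $C_1$ and $D_1$. Lemma \ref{lem:stab} applies to it, since $\AMI_{\rm sqrt}\leq\AMI_{\rm sum}$. In particular,
$$\rho=\frac{\E\log B}L-\kappa\to\frac14,\qquad\sigma=\frac{\E\log A}L-\kappa\to\frac14.$$
From now on $n$ is large.

\emph{Step 1: splitting a cluster.} By Lemma \ref{lem:prod}, $\sum_jK(a_i,b_j)\leq(\rho+\kappa)\phi(a_i)$. Since $K(1,b)=\phi(1)=0$, splitting $C_i$ into singletons changes $\Phi$ by at least $\tau\phi(n_{i1})-\rho\phi(a_i)$. As $\rho/\tau\to1/2$, it follows that $\phi(n_{i1})\leq\frac23\phi(a_i)$. If $a_i\geq2$, then
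$$\tfrac13a_i\log a_i\leq\phi(a_i)-\phi(n_{i1})\leq(a_i-n_{i1})(1+\log a_i)\leq3(a_i-n_{i1})\log a_i.$$
The same argument applies to columns, so
\begin{equation}\label{eq:nine}
a_i\leq9(a_i-n_{i1})\ \text{ if }a_i\geq2,\qquad b_j\leq9(b_j-n_{1j})\ \text{ if }b_j\geq2.
\end{equation}

\emph{Step 2: moving an object.} Let $m$ be the number of objects outside $C_1\cup D_1$, so that $m=o(n)$, and suppose $m>0$. The subtable with $i,j\geq2$ has nonnegative mutual information, so one of its non-empty cells satisfies $(a_i-n_{i1})(b_j-n_{1j})\leq mn_{ij}$. For this cell the inequalities in (\ref{eq:nine}) hold even if $a_i=1$ or $b_j=1$. Hence
$$a_ib_j\leq81\,m\,n_{ij}.$$

By symmetry assume $\sigma\leq\rho$. Take an object from this cell, move it to $C_1$, and make it a singleton of $\sD$. The new column and the new cell contribute nothing to $\Phi$. We account for the other changes in turn, using (\ref{eq:incr}), (\ref{eq:jensen}) and Lemma \ref{lem:prod}.
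\begin{itemize}
\item Raising $a_1$ by one adds at least $\E\,g(a_1+1,B)-\kappa(L+1)$. This is at least $\rho L+\log(a_1/n)-\kappa=\rho L-O(1)$.
\item Lowering $a_i$ by one subtracts at most $1+\E\,g(a_i,B)-\kappa\log a_i\leq\rho\log a_i+1$.
\item These two changes alter $\E\log A$ by $O(L/n)$. So lowering $b_j$ by one afterwards subtracts at most $\sigma\log b_j+O(1)$.
\item Lowering $n_{ij}$ by one adds at least $\tau\log n_{ij}$.
\end{itemize}
Since $\sigma\leq\rho\leq\tau$, the total change is at least
$$\rho\log\frac{n\,n_{ij}}{a_ib_j}-O(1)\geq\rho\log\frac n{81m}-O(1)>0,$$
a contradiction. So $m=0$. Then $a_i=n_{i1}$ and $b_j=n_{1j}$ for $i,j\geq2$, and (\ref{eq:nine}) forces all these clusters to be singletons.

\emph{Step 3: balancing.} The table is now determined by $a=a_1$ and $b=b_1$. With $x=a+b-n\geq0$,
$$\Phi=K(a,b)-\kappa\{\phi(a)+\phi(b)\}-\tau\phi(x).$$
Suppose $b\geq a+2$, and replace $(a,b)$ by $(a+1,b-1)$. This keeps $x$ fixed and strictly decreases $\phi(a)+\phi(b)$. The probabilities that define $K(a,b)$ are proportional to $1/\{k!(a-k)!(b-k)!(k-x)!\}$. The ratio of the old probabilities to the new ones is therefore proportional to $(a+1-k)/(b-k)$, which decreases on $x\leq k\leq a+1$. So the new distribution is stochastically larger. As $\phi$ is nondecreasing on the nonnegative integers, $K$ does not decrease, and $\Phi$ increases. This contradiction, and its symmetric version, show that $|a-b|\leq1$.

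\emph{Step 4: the corner.} Since $\phi(x)/n=Z\to0$, the minimizer has $x=o(n/L)$. Put $\Phi_0=\phi(n/4)-2\kappa\phi(n/2)$. For any balanced hook with $x=o(n/L)$, the estimate $K(a,b)=\phi(ab/n)+O(1)$, Taylor's formula and (\ref{eq:kappa}) give
\begin{align*}
\Phi&=\phi\Big(\frac{(n+x)^2}{4n}\Big)-2\kappa\phi\Big(\frac{n+x}2\Big)-\tau\phi(x)+O(1)\\
&=\Phi_0+\frac x2(L-2\log2+1)-\kappa x(L-\log2+1)-\tau\phi(x)+O(1+x^2L/n)\\
&=\Phi_0+\tau\Big[\frac x2\{L-3\log2+1+o(1)\}-\phi(x)\Big]+O(1).
\end{align*}
With $x_0=\sqrt{n/(8e)}$ and $y=x/x_0$, this reads
$$\Phi=\Phi_0+\tau x_0\{y-\phi(y)+o(1+y)\}.$$
The function $y-\phi(y)$ has its unique maximum, equal to 1, at $y=1$, and it tends to $-\infty$ faster than linearly. Comparison with the corner $\lfloor x_0\rfloor$ shows that $y\to1$ for the minimizer. In particular $x\geq1$, which proves (\ref{eq:exact}).

Finally, $\Phi=0$ gives $\Phi_0=-\{1/2+o(1)\}x_0$, while by definition $\Phi_0/n=\tau(L-\log2)/2-L/4$. Hence
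$$1-\frac1\tau=1-\frac{2(L-\log2)}{L-\{2+o(1)\}x_0/n}=-1+\frac{2\log2}L-\frac{\{4+o(1)\}x_0}{nL},$$
which is (\ref{eq:expansion}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sizes}]
Let $\sC$ have size $r$. Since $n>r\geq2$, we have $M^*(\log r,L)>2\log r\geq\log(2r)$. So the bound in (\ref{eq:sizes}) is negative, and we may assume $\Delta>0$.

Lemma \ref{lem:h} gives $h(b)\geq h(r)\min\{\log b,\log r\}/\log r$ for every $b$. The restriction of $\sC$ to any $b$ objects has entropy at most $\min\{\log b,\log r\}$, so $X\leq\E\min\{\log B,\log r\}$. As $h(r)\geq\max\{0,X-\log2\}$, it follows from (\ref{eq:h}) that
$$\Delta\leq X-\frac{h(r)X}{\log r}\leq\frac{X\{\log(2r)-X\}}{\log r}.$$
Thus $t=1-X/\log(2r)$ lies in $(0,1)$. The last display and (\ref{eq:Delta}) give, respectively,
$$\frac X\Delta\geq\frac{\log r}{t\log(2r)},\qquad\frac Y\Delta\geq\frac LX=\frac L{(1-t)\log(2r)}.$$
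Hence $z_M\geq M^*(\log r,L)/\log(2r)$ by (\ref{eq:z}), which proves (\ref{eq:sizes}). Put $z^*=M^*(\log r,\log s)/\log r$. Since $n\geq s$, we also get $z_M\geq\{1-o(1)\}z^*$ as $r\to\infty$.

For the converse, fix $\varepsilon\in(0,1/2)$. Let $t^*\leq1/2$ attain the minimum that defines $M^*(\log r,\log s)$, and put $t=\max\{t^*,\varepsilon\}$ and $n=\lceil s/t\rceil$. Fill the first row of an $r\times s$ table with ones. Place the other $n-s\geq s$ objects in the first column, as evenly as possible among rows $2,\dots,r$. With constants that depend only on $\varepsilon$,
$$H(\sC)=(1-t)\log r+O(1),\qquad H(\sD)=t\log s+O(1).$$
Once it is known whether an object lies in $C_1$, one of its two cluster labels is determined, so $I\leq\log2$. Since $h(1)=0$ and $h\leq H(\sC)$, equation (\ref{eq:h}) gives $\EMI\geq H(\sC)\Prob(B=1)=H(\sC)(s-1)/n$. Therefore $\Delta\geq t(1-t)\log r-O(1)$, and
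$$z_M\leq\frac{1+o(1)}{\log r}\,M\Big(\frac{\log r}t,\frac{\log s}{1-t}\Big)\leq\frac{1+o(1)}{1-\varepsilon}\,z^*.$$
As $\varepsilon$ is arbitrary, $\inf z_M\sim z^*$ uniformly in $s$. Because $z^*\geq2$, this implies $\inf\AMI_M\sim1/(1-z^*)$. Substituting $z^*=M^*(\alpha,1)/\alpha$ gives the three formulas.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
The function $\psi$ is positive and continuous. Also $d\geq0$, and $\E\,d(\Pi_\mu,\mu)=\mu\E\log\{(1+\Pi_\mu)/\mu\}\leq\mu\log(1+1/\mu)$. So $\psi(\mu)/\sqrt\mu$ vanishes at $0$ and at infinity, and attains its maximum at some $\mu^*$. Set $\psi(0)=0$ and $q=\sqrt{(r-1)(s-1)}$.

Put $\mu_{ij}=a_ib_j/n$ and $e_{ij}=K(a_i,b_j)-\phi(\mu_{ij})$. Then
$$n\Delta=\sum_{i,j}\{e_{ij}-d(n_{ij},\mu_{ij})\}.$$
The two upper bounds in (\ref{eq:jensen}), together with $\log y\leq y-1$, give
\begin{equation}\label{eq:e}
0\leq e_{ij}\leq\min\Big\{\frac{(n-a_i)(n-b_j)}{n(n-1)},\ \mu_{ij}\log\Big(1+\frac1{\mu_{ij}}\Big)\Big\}\leq1.
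\end{equation}
The entropies are bounded, so Lemma \ref{lem:prod} yields, uniformly,
\begin{equation}\label{eq:ratio}
\AMI_{\rm sum}=-\{2+o(1)\}\Delta/\{H(\sC)+H(\sD)\}.
\end{equation}

Suppose that $a_i/\sqrt n\to\alpha_i$ and $b_j/\sqrt n\to\beta_j$ for $i,j\geq2$, with finite limits, and put $S_n=(2n-a_1-b_1)/\sqrt n$. Then
\begin{equation}\label{eq:HS}
H(\sC)+H(\sD)\geq\{1-o(1)\}\frac{S_nL}{2\sqrt n},
\end{equation}
with asymptotic equality if all the limits are positive. By (\ref{eq:e}), $e_{ij}=O(S_n/\sqrt n)$ in the first row and column. For $i,j\geq2$ with $\mu=\alpha_i\beta_j>0$, the variable $W$ that defines $g(a_i,b_j)$ has bounded mean and converges in distribution to $\Pi_\mu$, so $e_{ij}\to\E\,d(\Pi_\mu,\mu)$. If $\alpha_i\beta_j=0$, then $e_{ij}\to0$ by (\ref{eq:e}).

To attain the stated value, choose marginals with $\alpha_i=(s-1)\sqrt{\mu^*}/q$ and $\beta_j=(r-1)\sqrt{\mu^*}/q$. Set all $n_{ij}$ with $i,j\geq2$ equal to a minimizer of $d(\cdot,\mu^*)$. The marginals determine the other entries, for which $n_{ij}-\mu_{ij}=O(1)$ and $\mu_{ij}\to\infty$. These entries are positive for large $n$ and satisfy $d(n_{ij},\mu_{ij})\leq(n_{ij}-\mu_{ij})^2/\mu_{ij}\to0$. Thus $n\Delta\to q^2\psi(\mu^*)$ and $S_n\to2q\sqrt{\mu^*}$, and (\ref{eq:ratio}) gives $\AMI_{\rm sum}\sim-c_0q/(\sqrt nL)$.

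Conversely, take a sequence of minimizers, with largest clusters $C_1$ and $D_1$. The construction above, (\ref{eq:ratio}) and $\Delta\leq rs/n$ show that $H(\sC)+H(\sD)=O(L/\sqrt n)$. For $i\geq2$ we then have $a_i\leq n/2$ and $a_i\log(n/a_i)=O(\sqrt nL)$. This gives first $a_i=O(\sqrt nL)$ and then $a_i=O(\sqrt n)$, and the same holds for $b_j$. Passing to subsequences, we may assume that the limits $\alpha_i$ and $\beta_j$ exist. If they all vanish, then $n\Delta\leq o(S_n)$ by (\ref{eq:e}), since $\mu_{ij}\leq S_n^2$ for $i,j\geq2$. Otherwise, the Cauchy--Schwarz inequality gives
$$\limsup n\Delta\leq\sum_{i,j\geq2}\psi(\alpha_i\beta_j)\leq\frac{c_0}2\sum_{i\geq2}\sqrt{\alpha_i}\sum_{j\geq2}\sqrt{\beta_j}\leq\frac{c_0q}4\lim S_n.$$
In both cases (\ref{eq:ratio}) and (\ref{eq:HS}) yield $\AMI_{\rm sum}\geq-\{c_0q+o(1)\}/(\sqrt nL)$.
\end{proof}

\end{document}
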